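\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Generalized minimum dominating set on cosine-similarity graphs: the optimal approximation ratio under a small tolerance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the dominating-set model of text summarization, every sentence left out of the summary must have total cosine similarity at least $\theta$ to the summary. We ask whether cosine weights make this problem easier than arbitrary weights, for a fixed threshold $0<\theta\le1$. If the threshold must be met exactly, a logarithmic approximation ratio remains unavoidable unless $\mathrm P=\mathrm{NP}$. Now allow the output to miss the threshold by a fixed tolerance $\eta$, with $0<\eta<\theta$ and $\eta\le 2/(3\sqrt e)\approx0.404$, and compare its size with the optimum at $\theta$. We prove that the approximation threshold is then exactly $2/(\sqrt e\,\eta)$. Every larger ratio is achieved by a deterministic polynomial-time algorithm, whatever the size of the document, and every smaller ratio is NP-hard. For arbitrary weights the same tolerance does not remove the logarithm.
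\end{abstract}

\section{Introduction}

A generalized dominating set of an edge-weighted graph is a vertex set from which every outside vertex receives total weight at least $\theta$. Xu and Zhou \cite{XZ} studied the smallest such sets by spin glass methods. Extending an idea of Shen and Li \cite{SL}, they used them as text summaries, with sentences as vertices and cosine similarities as weights. The generalized minimum dominating set (MDS) problem is a covering integer program with $0$--$1$ variables. The approximation ratios known for such programs grow logarithmically with the number $N$ of vertices or with the maximum (weighted) degree \cite{KY,CHS,CQ}. For arbitrary weights a logarithm is necessary unless $\mathrm P=\mathrm{NP}$ \cite{Feige,DS}. This remains so if the output only has to reach a smaller positive threshold, because for weights in $\{0,\theta\}$ that relaxation changes nothing.

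The theory in \cite{XZ} is evaluated on graphs with independent random weights, but the weights in its application are inner products of non-negative unit vectors. Here we ask how much this geometry helps. For $\theta\le1$ we show that it does not remove the logarithm if the threshold is enforced exactly. With a tolerance $\eta<\theta$ in the range $0<\eta\le2/(3\sqrt e)$, however, the optimal ratio is the constant $2/(\sqrt e\,\eta)$. We know of no earlier constant ratio for this problem. The closest results that use the geometry are coresets for kernel sums \cite{PT,KL}. Applied directly to a fractional solution of size $\tau$, their dimension-free bounds give a sample of size of order $\tau^2/\eta^2$. Our bound is linear in $\tau$ and in $1/\eta$, with the best constant.

The algorithm combines randomized rounding with alteration \cite{Srinivasan} and the potential argument for the perceptron \cite{Novikoff}. It relies on the fact that the normal vector of a violated constraint is itself a sentence, which we may select. The hardness proof multiplies a set system of Feige's type \cite{Feige} with a nearly balanced hypergraph of the type studied by Guruswami and Lee \cite{GL}.

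Section~\ref{sec.model} fixes the model and states the two theorems. In Sec.~\ref{sec.energy} we bound the size of a dominating set by an energy defined on words, and Sec.~\ref{sec.alg} turns this bound into an algorithm. The matching hard documents are built in Sec.~\ref{sec.hard}. Section~\ref{sec.app} gives some consequences, and Sec.~\ref{sec.out} lists what remains open.

\section{Constraints and a linear relaxation}
\label{sec.model}

A document has $N$ sentences over $n_w$ words. Sentence $i$ is given by its non-zero vector $\vec S_i$ of word counts. We write
\[
 u_i=\vec S_i/\|\vec S_i\|,\qquad w_{i,j}=u_i\cdot u_j ,
\]
with the Euclidean norm, and call the resulting weighted graph a \emph{cosine graph}. Given a vertex set $\Gamma$, whose members are called occupied, vertex $j$ \emph{receives} the weight $\sum_{i\in\Gamma}w_{i,j}$. The set is \emph{$\theta$-dominating} if every $j\notin\Gamma$ receives at least $\theta$. Let $\gamma(\theta)$ be the smallest size of such a set.

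A vector $x\in[0,1]^N$ is a \emph{fractional solution at level $\theta$} if
\begin{equation}
 \label{eq.LP}
 \sum_{i=1}^N x_iw_{i,j}\ge\theta\qquad\text{for all }j ,
\end{equation}
where the sum includes $i=j$. Let $\tau(\theta)$ be the minimum of $\sum_ix_i$ over these solutions. For $\theta\le1$, which covers the values $0.6$, $0.8$ and $1.0$ used in \cite{XZ}, the indicator of a $\theta$-dominating set satisfies (\ref{eq.LP}) because $w_{j,j}=1$. Hence $\tau(\theta)\le\gamma(\theta)$.

We say that an algorithm has \emph{ratio $R$ at tolerance $\eta$} if on every document it returns a $(\theta-\eta)$-dominating set of size at most $R\,\gamma(\theta)$.

\begin{theorem}
\label{th.main}
Fix rational numbers $0<\eta<\theta\le1$ with $\eta\le2/(3\sqrt e)$, and put
\[
 R_\eta=\frac{2}{\sqrt e\,\eta}.
\]
\begin{enumerate}
\item[(a)] Every cosine graph satisfies $\gamma(\theta-\eta)\le R_\eta\,\tau(\theta)$, and no smaller constant has this property.
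\item[(b)] For every $R>R_\eta$, a deterministic polynomial-time algorithm has ratio $R$ at tolerance $\eta$.
\item[(c)] For every $R<R_\eta$, achieving ratio $R$ at tolerance $\eta$ is NP-hard, even if no sentence repeats a word.
\end{enumerate}
\end{theorem}

\begin{theorem}
\label{th.zero}
There is a constant $c>0$ such that, for every fixed rational $\theta\in(0,1]$, achieving ratio $c\ln N$ at tolerance $0$ on cosine graphs is NP-hard.
\end{theorem}

The order $\ln N$ in Theorem~\ref{th.zero} is attained by the general algorithm of \cite{KY}.

\section{An energy function on words}
\label{sec.energy}

In this section the $u_i$ may be any non-negative vectors with $\|u_i\|\le1$, and $w_{i,j}=u_i\cdot u_j$. We fix $0<\eta<\theta$ and a fractional solution $x$ at level $\theta$. The condition $\theta\le1$ is not needed here. We write $z_+=\max(z,0)$, coordinatewise for vectors.

To a configuration $\mathbf c=(c_1,\dots,c_N)\in\{0,1\}^N$ we assign the energy
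\begin{equation}
 \label{eq.H}
 H(\mathbf c)=\sum_i c_i+\frac1{\eta^2}\sum_{\alpha=1}^{n_w}
 \Bigl(\sum_i(x_i-c_i)\,u_{i,\alpha}\Bigr)_+^2 .
\end{equation}
A word $\alpha$ is penalized when the configuration supplies less of it than the fractional solution does.

\subsection{Repairing a configuration}

\begin{lemma}
\label{lem.repair}
Start from $\Gamma=\{i:c_i=1\}$. While some $j\notin\Gamma$ receives less than $\theta-\eta$, add one such $j$ to $\Gamma$. The final set is $(\theta-\eta)$-dominating and has at most $H(\mathbf c)$ vertices.
\end{lemma}

\begin{proof}
Domination follows from the stopping rule. Let $T$ be the set of vertices added so far, and put
\[
 r=\sum_i(x_i-c_i)u_i-\eta\sum_{i\in T}u_i .
\]
If $\eta\le1$ and $j$ is the next vertex added, then
\begin{equation}
 \label{eq.margin}
 u_j\cdot r_+\ge u_j\cdot r\ge\theta-\sum_{i\in\Gamma}w_{i,j}>\eta ,
\end{equation}
because $u_j$ and the weights are non-negative. The step replaces $r$ by $r-\eta u_j$, and
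\[
 \|(r-\eta u_j)_+\|^2\le\|r_+-\eta u_j\|^2\le\|r_+\|^2-2\eta^2+\eta^2 .
\]
Each step thus lowers $\|r_+\|^2$ by at least $\eta^2$. The number of steps is therefore at most the second term of (\ref{eq.H}).

If $\eta>1$, a case not used below, start from $r^0=\sum_i(x_i-c_i)u_i$ and put $y=\sum_{j\in T}u_j$ for the final $T$. Each added $j$ has $u_j\cdot r^0>\eta+\sum w_{i,j}$, the sum running over the vertices added before $j$. Summing over $T$ gives $(\eta-\frac12)|T|\le y\cdot r^0_+-\frac12\|y\|^2\le\frac12\|r^0_+\|^2$. This proves the bound only with $2\eta-1$ in place of $\eta^2$ in (\ref{eq.H}). Accordingly, the lemma as stated is asserted only for $\eta\le1$, which holds in every use we make of it.
\end{proof}

\subsection{A left-tail inequality}

Pinelis \cite{Pinelis} compares the left tail of a non-negative sum with a Poisson law for a class of functions containing truncated cubes and decreasing exponentials. We need a truncated square, and give a direct proof. The exponential estimate in its last part is due to Pinelis and Utev (see \cite{Pinelis}).

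\begin{lemma}
\label{lem.tail}
Let $c_i\in\{0,1\}$ be independent with means $p_i$, and let $y_i\ge0$. Put $Y=\sum_iy_ic_i$, $m=\sum_ip_iy_i$ and $s=\sum_ip_iy_i^2$. For every $t\ge3/2$,
\[
 \E\,(m-tY)_+^2\le s/e .
\]
\end{lemma}

\begin{proof}
We may assume $t=3/2$ and $m>0$. Both sides are homogeneous of degree two in the $y_i$. After multiplying all $y_i$ by $m/s$ we may therefore assume $m=s=\lambda$.

For non-negative numbers $z_i$ one has $(1-\sum_iz_i)_+\le\prod_i|1-z_i|$. Hence, for $0<\kappa\le3/2$,
\begin{align*}
 \E(\lambda-tY)_+^2&\le\lambda^2\prod_i\E\Bigl(1-\frac{\kappa y_ic_i}{\lambda}\Bigr)^2\\
 &=\lambda^2\prod_i\Bigl(1-\frac{2\kappa p_iy_i}{\lambda}+\frac{\kappa^2p_iy_i^2}{\lambda^2}\Bigr)
 \le\lambda^2e^{-2\kappa+\kappa^2/\lambda}.
\end{align*}
If $\lambda\le3/2$, the choice $\kappa=\lambda$ gives $\lambda^2e^{-\lambda}\le\lambda/e$.

If $3/2\le\lambda\le4.4$, take $\kappa=3/2$. The bound is at most $\lambda/e$ provided $\ln\lambda+9/(4\lambda)\le2$. The left side is convex in $\ln\lambda$, and its values at the endpoints are $1.905\ldots$ and $1.992\ldots$, so this holds.

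Finally let $\lambda\ge4.4$. For $g>0$ the function $\varphi(y)=(1-e^{-gy})/y=\int_0^ge^{-vy}\,dv$ is convex. The numbers $p_iy_i/\lambda$ form a probability distribution under which $y_i$ has mean $1$. By Jensen's inequality,
\[
 \E e^{-gY}\le\exp\Bigl(-\sum_ip_iy_i\varphi(y_i)\Bigr)\le\exp\bigl(-\lambda(1-e^{-g})\bigr).
\]
Use $z_+^2\le4(eh)^{-2}e^{hz}$ with $h=0.58$, and take $g=th=0.87$. Since $e^{-0.87}=0.4189\ldots<1-h$ and $4/(eh^2)=4.374\ldots$, we obtain
\[
 \E(\lambda-tY)_+^2\le\frac4{e^2h^2}\,e^{\lambda(h-1+e^{-g})}\le\frac{4.4}{e}\le\frac\lambda e . \qedhere
\]
\end{proof}

\subsection{Mean energy}

Fix $t\ge3/2$ and occupy the vertices independently with probabilities $p_i=\min(1,tx_i)$. Consider a word $\alpha$. Vertices with $p_i=1$ contribute non-positive terms to the inner sum of (\ref{eq.H}), so we may drop them for an upper bound. The others have $x_i=p_i/t$. Their contribution is $(m-tY)/t$ in the notation of Lemma~\ref{lem.tail}, with $y_i=u_{i,\alpha}$ and $s\le t\sum_ix_iu_{i,\alpha}^2$. Therefore
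\[
 \E\Bigl(\sum_i(x_i-c_i)u_{i,\alpha}\Bigr)_+^2\le\frac1{et}\sum_ix_iu_{i,\alpha}^2 .
\]
Summing over the words and using $\|u_i\|\le1$ gives
\begin{equation}
 \label{eq.mean}
 \E H\le\Bigl(t+\frac1{e\,t\,\eta^2}\Bigr)\sum_ix_i .
\end{equation}
The factor is smallest at $t=1/(\sqrt e\,\eta)$, where it equals $R_\eta$. This value of $t$ is admissible when $\eta\le2/(3\sqrt e)$. Lemma~\ref{lem.repair} now yields the following statement, which contains the inequality of Theorem~\ref{th.main}(a).

\begin{proposition}
\label{prop.round}
If $0<\eta\le2/(3\sqrt e)$ and $x$ is a fractional solution at a level $\theta>\eta$, then $\gamma(\theta-\eta)\le R_\eta\sum_ix_i$.
\end{proposition}

\section{Relaxation-guided decimation algorithm}
\label{sec.alg}

We prove Theorem~\ref{th.main}(b). Given $R>R_\eta$, continuity allows us to fix rational numbers $\zeta\in(0,\eta)$ and $t\ge3/2$ with
\[
 t+\frac{1}{e\,t\,(\eta-\zeta)^2}\le R .
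\]
The algorithm has four steps.

(1) Round every coordinate of every $u_i$ down to a multiple of $1/Q$, where $Q=\lceil2Nn_w/\zeta\rceil$. Each vector moves by at most $\zeta/(2N)$, so each weight decreases by at most $\zeta/N$. The remaining steps use the rounded vectors and exact rational arithmetic.

(2) Find an optimal fractional solution $x$ at level $\theta-\zeta$ by linear programming. Every solution of the original system (\ref{eq.LP}) is feasible here, so $\sum_ix_i\le\tau(\theta)$.

(3) Form the energy (\ref{eq.H}) with $\eta-\zeta$ in place of $\eta$, and let $p_i=\min(1,tx_i)$. Fix $c_1,\dots,c_N$ in turn, each time choosing a value that does not increase the conditional mean energy. This mean is computable in polynomial time. Indeed, the term of word $\alpha$ depends only on $\sum_ic_iu_{i,\alpha}$, which takes at most $NQ+1$ values, and its distribution is obtained by $N$ convolutions.

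(4) Repair the configuration as in Lemma~\ref{lem.repair}.

The output dominates at threshold $(\theta-\zeta)-(\eta-\zeta)=\theta-\eta$ for the rounded weights, and hence for the true weights. By (\ref{eq.mean}) its size is at most $R\,\tau(\theta)\le R\,\gamma(\theta)$. \qed

\section{Hard text documents}
\label{sec.hard}

The reduction uses a set system and a hypergraph. The first is a version of Feige's construction for maximum coverage \cite{Feige}. The second has a weak form of the property established by Guruswami and Lee \cite{GL}. We derive both from label cover in the precise form required, and then combine them into a document.

\subsection{Label cover}

An instance consists of a bipartite graph with sides $A$ and $B$, regular of degrees $d_A$ and $d_B$, together with alphabets $\Sigma_A,\Sigma_B$ and a map $\pi_{ab}:\Sigma_A\to\Sigma_B$ for each edge. A labeling $\sigma$ satisfies the edge $ab$ if $\pi_{ab}(\sigma(a))=\sigma(b)$. We use the following standard consequence of the PCP theorem and parallel repetition \cite{ALMSS,Raz,Feige}. For every $\delta>0$ there are constant degrees and alphabets for which it is NP-hard to distinguish
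\begin{itemize}
\item[(Y)] some labeling satisfies all edges, from
\item[(N)] every labeling satisfies at most a fraction $\delta$ of the edges.
\end{itemize}
By taking disjoint copies we may assume that $|A|$ exceeds any given constant.

A \emph{$q$-star} is a tuple $(b,a_1,\dots,a_q)$ in which the $a_r$ are neighbors of $b\in B$, with repetitions allowed. In a uniformly random star each $a_r$ is uniform on $A$. Given lists $\Lambda_a\subseteq\Sigma_A$, a star has a \emph{collision} if the $q$ sets $\pi_{a_rb}(\Lambda_{a_r})$ are not pairwise disjoint.

\begin{lemma}
\label{lem.coll}
In case (N), if all lists have size at most $D$, a random $q$-star has a collision with probability at most $q^2D^2\delta$.
\end{lemma}

\begin{proof}
Label each $a$ by a random member of its list. Independently, for each $b$ choose a random neighbor $a'$ and label $b$ by the projection of a random member of $\Lambda_{a'}$. Use arbitrary labels when a list is empty. Let $P$ be the collision probability for $2$-stars. The expected fraction of satisfied edges is at least $P/D^2$, so $P\le D^2\delta$. A union bound over pairs of positions finishes the proof.
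\end{proof}

\subsection{A set system and a hypergraph}

\begin{lemma}
\label{lem.sets}
Let $\eps\in(0,1)$, and let $\delta$ be sufficiently small in terms of $\eps$. One can construct in polynomial time a set $U$ and a family $\mathcal F$ of subsets of a constant size $L$, with $|U|=\nu L$ and $\nu=|A|$, such that:
\begin{itemize}
\item[(Y)] some $\nu$ members of $\mathcal F$ partition $U$;
\item[(N)] any $\lambda\nu$ members, with $0\le\lambda\le2$, leave at least $(e^{-\lambda}-\eps)|U|$ points uncovered.
\end{itemize}
Moreover $L$ can be made larger than any given constant.
\end{lemma}

\begin{proof}
Choose $q$ so that $(1-1/q)^{q\lambda}\ge e^{-\lambda}-\eps/2$ on $[0,2]$. A point of $U$ is a $q$-star together with a function $z:\Sigma_B\to\{1,\dots,q\}$. For $a\in A$ and $\sigma\in\Sigma_A$, let $F_{a,\sigma}$ consist of the points for which $b$ is adjacent to $a$ and $a_r=a$ at the position $r=z(\pi_{ab}(\sigma))$. Each such set has size $L=d_Ad_B^{\,q-1}q^{|\Sigma_B|}$, and $|U|=|B|d_B^{\,q}q^{|\Sigma_B|}=|A|L$.

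In case (Y), a point lies in $F_{a,\sigma(a)}$ exactly when $a=a_{z(\sigma(b))}$. These sets therefore partition $U$.

In case (N), let $\Lambda_a$ list the labels $\sigma$ for which $F_{a,\sigma}$ is chosen. The mean list size is $\lambda$. By Markov's inequality, and Lemma~\ref{lem.coll} applied after emptying the lists longer than $D$, the collision probability is at most $2q/D+q^2D^2\delta$. This is at most $\eps/2$ if we take $D$ large and then $\delta$ small. Over a star without collision, a function $z$ is uncovered when it avoids one prescribed value at each of at most $X=\sum_r|\Lambda_{a_r}|$ coordinates. The uncovered fraction over that star is thus at least $(1-1/q)^X$. Since $\E X=q\lambda$, Jensen's inequality bounds the total uncovered fraction below by $(1-1/q)^{q\lambda}-\eps/2$.

To enlarge $L$, replace every point by the same number of copies.
\end{proof}

\begin{lemma}
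\label{lem.hyper}
Let $p\in(0,1)$ be rational, let $0<\eps<p/3$, and let $\delta$ be sufficiently small in terms of $\eps$. For some constant $f$ one can construct in polynomial time a set $V$ and a family $\mathcal H\subseteq V^f$ of tuples such that:
\begin{itemize}
\item[(Y)] some $C\subseteq V$ with $|C|=p|V|$ contains at least $(p-3\eps)f$ entries of every tuple;
\item[(N)] every $I\subseteq V$ with $|I|\ge\eps|V|$ contains all entries of some tuple.
\end{itemize}
\end{lemma}

\begin{proof}
Choose a positive integer $K$ with $pK$ integral, and let $V=A\times\{1,\dots,K\}^{\Sigma_A}$. Let $\chi_\sigma(z)$ be the indicator of $z_\sigma\le pK$. Put $q=\lceil1/\eps\rceil$ and fix an integer $g>|\Sigma_A|/\eps^2$. A \emph{block at $a$} is a sequence of $g$ elements $(a,z)$ of $V$. A label $\sigma$ is \emph{deficient} for the block if the average of $\chi_\sigma$ over the block is less than $p-2\eps$.

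Take any $q$-star and any blocks at $a_1,\dots,a_q$ whose sets of deficient labels have pairwise disjoint images under the maps $\pi_{a_rb}$. The family $\mathcal H$ consists of all concatenations of such blocks, so $f=qg$.

In case (Y), let $C=\{(a,z):\chi_{\sigma(a)}(z)=1\}$. All the labels $\sigma(a_r)$ project to $\sigma(b)$, so at most one of them is deficient for its block. The fraction of entries in $C$ is therefore at least $(1-1/q)(p-2\eps)\ge p-3\eps$.

In case (N), call $a$ heavy if $I_a=\{z:(a,z)\in I\}$ has density at least $\eps/2$. At least a fraction $\eps/2$ of $A$ is heavy. For heavy $a$, let $\Lambda_a$ consist of the labels $\sigma$ for which $\chi_\sigma$ has average less than $p-\eps$ on $I_a$. Let the other lists be empty. For heavy $a$ and uniform $z$, the mean square of $\sum_{\sigma\in\Lambda_a}(p-\chi_\sigma(z))$ is at most $|\Lambda_a|/4$ by independence. Restricting to $I_a$ shows that it is at least $(\eps/2)(\eps|\Lambda_a|)^2$. Hence $|\Lambda_a|\le D:=\eps^{-3}$.

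Draw a block by $g$ independent samples from $I_a$. By Chebyshev's inequality, a given $\sigma\notin\Lambda_a$ is deficient with probability at most $1/(4g\eps^2)<1/|\Sigma_A|$. So every heavy $a$ has a block inside $I$ whose deficient labels all lie in $\Lambda_a$.

By Jensen's inequality, all the $a_r$ of a random star are heavy with probability at least $(\eps/2)^q$. If $q^2D^2\delta<(\eps/2)^q$, Lemma~\ref{lem.coll} gives such a star without collision. Its blocks form a tuple of $\mathcal H$ inside $I$.
\end{proof}

\subsection{The document}
\label{sec.doc}

We prove Theorem~\ref{th.main}(c). Let $R<R_\eta$. Choose a rational $p$ with $\sqrt e\,\eta<p<1$ and $2/p>R$. Then choose a rational $\eps>0$ so small that
\begin{equation}
 \label{eq.par}
 \frac{p-3\eps}{\sqrt e}>\eta+2\eps,\qquad \eta+\eps<\theta,\qquad \frac{2-8\eps}{p+\eps}>R .
\end{equation}
Apply Lemmas~\ref{lem.sets} and~\ref{lem.hyper} to the same label cover instance. Let $\ell$ be the largest multiple of $f$ not exceeding $L/e$. By (\ref{eq.par}) we can take $L$ so large that
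\begin{equation}
 \label{eq.ell}
 (p-3\eps)\sqrt{\ell/(L+1)}>\eta+2\eps .
\end{equation}
The numbers $f$, $L$ and $\ell$ are constants. Put
\[
 n=\nu|V|,\quad M=\lceil n^{2/3}\rceil,\quad \omega=(\ell M^2+1)^{-1/2},\quad k=\lfloor(\theta-\eta-\eps)/\omega\rfloor .
\]
As the instance grows,
\begin{equation}
 \label{eq.lim}
 k\omega\to\theta-\eta-\eps,\qquad M\omega\to\ell^{-1/2},\qquad k/n\to0,\qquad n\omega^2\to0 .
\end{equation}
We assume that the instance is large; in particular $k\le\eps n$ and $\ell\le\eps|U|$.

The words are the \emph{ordinary words} $(v,y)\in V\times U$ and two special words $*$ and $\circ$. There are three kinds of sentences.
\begin{itemize}
\item For each $v\in V$ and $F\in\mathcal F$, a \emph{cover sentence} $(v,F)$ contains $*$ and each word of $\{v\}\times F$ once.
\item For each $(v_1,\dots,v_f)\in\mathcal H$ and each choice of pairwise disjoint sets $U_1,\dots,U_f\subseteq U$ of size $\ell/f$, a \emph{test sentence} contains each of the $\ell$ words of $\bigcup_r\{v_r\}\times U_r$ exactly $M$ times, and contains $\circ$ once.
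\item There are $k$ \emph{background sentences}, each consisting of the single word $\circ$.
\end{itemize}
The document has polynomial size because $\ell$ is constant. A test sentence has similarity $\omega$ with each background sentence. Its similarity with a cover sentence is $M\omega/\sqrt{L+1}$ per shared word. Its similarity with another test sentence is $\omega^2$ if the two share no ordinary word. Two cover sentences have similarity at least $1/(L+1)$.

\medskip\noindent\emph{Case (Y): $\gamma(\theta)\le(p+\eps)n$.}
Occupy all background sentences and the $pn$ cover sentences $(v,F)$ with $v\in C$ and $F$ in the partition of $U$. Every cover sentence receives at least $pn/(L+1)\ge\theta$. In every test sentence at least $(p-3\eps)\ell$ ordinary words occur in occupied cover sentences. It therefore receives at least
\begin{equation}
 \label{eq.yes}
 k\omega+(p-3\eps)\,\ell\,\frac{M\omega}{\sqrt{L+1}}\ge\theta ,
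\end{equation}
by (\ref{eq.ell}) and (\ref{eq.lim}).

\medskip\noindent\emph{Case (N): $\gamma(\theta-\eta)\ge(2-8\eps)n$.}
Let $\Gamma$ be $(\theta-\eta)$-dominating. We may assume $|\Gamma|\le2n$. Call a word unused if it occurs in no sentence of $\Gamma$. Call $v\in V$ \emph{open} if at least $\ell$ of the words $(v,y)$ are unused.

Suppose that at least $\eps|V|$ elements are open. By Lemma~\ref{lem.hyper} they contain a tuple of $\mathcal H$. Choosing $U_1,\dots,U_f$ one after another, we find a test sentence whose ordinary words are all unused. It is not in $\Gamma$, and it receives at most
\[
 k\omega+2n\omega^2\le\theta-\eta-\eps+2n\omega^2<\theta-\eta .
\]
This is a contradiction, so fewer than $\eps|V|$ elements are open.

Let $\lambda_v\nu$ be the number of cover sentences $(v,F)$ in $\Gamma$. Let $\mu_v|U|$ be the number of words $(v,y)$ that occur in test sentences of $\Gamma$. A test sentence has only $\ell\le L/e$ distinct ordinary words, so
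\begin{equation}
 \label{eq.cost}
 |\Gamma|\ge\sum_v\Bigl(\lambda_v\nu+\frac{\mu_v|U|}{\ell}\Bigr)\ge\nu\sum_v(\lambda_v+e\mu_v).
\end{equation}
If $v$ is not open and $\lambda_v\le2$, Lemma~\ref{lem.sets} gives $\mu_v\ge e^{-\lambda_v}-\eps-\ell/|U|\ge e^{-\lambda_v}-2\eps$. Consequently
\[
 \lambda_v+e\mu_v\ge\lambda_v+e^{1-\lambda_v}-2e\eps\ge2-6\eps .
\]
The bound $\lambda_v+e\mu_v\ge2-6\eps$ is immediate when $\lambda_v>2$. Now (\ref{eq.cost}) gives $|\Gamma|\ge(1-\eps)(2-6\eps)n\ge(2-8\eps)n$.

\medskip
By the last inequality of (\ref{eq.par}), an algorithm of ratio $R$ returns fewer than $(2-8\eps)n$ sentences in case (Y). It therefore distinguishes the two cases. To avoid repeated words, replace $*$ and each ordinary word by $M^2$ distinct new words. Put each new word once into every sentence that contained the old one. All similarities are unchanged. \qed

\subsection{Sharpness of the relaxation bound}

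The same document proves the second assertion of Theorem~\ref{th.main}(a), without any complexity assumption. Keep $R$, $p$ and $\eps$ as above. Let $V$ be a large set, let $f=1$, and let $\mathcal H$ contain all $1$-tuples. Let $U$ consist of the $g$-element subsets of $\{1,\dots,m\}$, and let $F_i$ consist of those containing $i$. For $\mathcal F=\{F_1,\dots,F_m\}$ we have $L=\binom{m-1}{g-1}$ and $\nu=m/g$.

Take $g$ large and then $m$ a large multiple of $g$. Any $\lambda\nu$ sets with $\lambda\le2$ leave uncovered a fraction
\[
 \binom{m-\lambda\nu}{g}\Big/\binom mg\ge\Bigl(1-\frac\lambda g-\frac gm\Bigr)^g\ge e^{-\lambda}-\eps
\]
of $U$. Both properties (N) hold, so $\gamma(\theta-\eta)\ge(2-8\eps)n$ by Sec.~\ref{sec.doc}.

Now put $x=1$ on background sentences, $x=p/g$ on cover sentences, and $x=0$ on test sentences. The cover sentences have total mass $pn$, and those containing a given ordinary word have total mass $p$. The estimates of case (Y), in particular (\ref{eq.yes}), show that $x$ satisfies (\ref{eq.LP}). Hence $\tau(\theta)\le(p+\eps)n$ and $\gamma(\theta-\eta)>R\,\tau(\theta)$. This completes the proof of Theorem~\ref{th.main}. \qed

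\subsection{Zero tolerance}

We prove Theorem~\ref{th.zero}. For some $c_0>0$ it is NP-hard to approximate set cover within $c_0\ln n$, where $n$ is the size of the instance \cite{DS}. Take an instance of large size $n$ with optimum $s\ge1$. It has at most $n$ elements and at most $n$ sets. Make $n^2$ disjoint copies, and regard the elements of all copies as words.

Each set becomes a cover sentence containing its elements, the word $*$, and enough private words to have exactly $n+1$ words, each occurring once. Each element becomes a test sentence containing that element $n^2$ times and $\circ$ once. Put
\[
 \omega=(n^4+1)^{-1/2},\qquad \omega'=n^2\omega/\sqrt{n+1}\sim n^{-1/2}.
\]
Thus $\omega'$ is the similarity between an element and a set containing it. Add $k=\lceil(\theta-\omega')/\omega\rceil\le2n^2$ background sentences.

The background sentences together with an optimal cover in each copy form a $\theta$-dominating set. Indeed, test sentences receive at least $k\omega+\omega'\ge\theta$, and cover sentences receive at least $n^2/(n+1)\ge\theta$. Hence $\gamma(\theta)\le3n^2s$.

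Conversely, a test sentence receives at most $\theta-\omega'+\omega+n^3\omega^2<\theta$ from all background sentences and all other test sentences together. A $\theta$-dominating set $\Gamma$ must therefore contain, for each element, its test sentence or a set covering it. Replace each occupied test sentence by a set containing its element. The cheapest copy then yields a cover of size at most $|\Gamma|/n^2$. Since $N\le n^4$, ratio $c\ln N$ for the document gives ratio $12c\ln n$ for set cover. We may take $c=c_0/12$. \qed

\section{Application: Bounds at the exact threshold}
\label{sec.app}

The hard documents contain background sentences that a good solution must use almost in full. When the fractional solution stays away from the bound $x_i=1$, no tolerance is needed.

\begin{proposition}
Consider a cosine graph and a threshold $0<\theta\le1$.
\begin{enumerate}
\item[(a)] If some optimal fractional solution has all $x_i\le\theta/(\theta+0.4)$, then $\gamma(\theta)\le3.04\,(1+0.4/\theta)\,\tau(\theta)$.
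\item[(b)] If $\sum_iw_{i,j}\ge d>0$ for every $j$, then $\gamma(\theta)\le4.25\,N/d$.
\end{enumerate}
\end{proposition}

\begin{proof}
Apply Proposition~\ref{prop.round} at level $\theta+0.4$ with $\eta=0.4$, for which $R_\eta=3.032\ldots$. For (a), use the solution $(1+0.4/\theta)x$. For (b), use $x_i=(\theta+0.4)/d$ if this is at most $1$; otherwise the asserted bound exceeds $N$.
\end{proof}

Part (b) fails for arbitrary weights. In random $d$-regular graphs with unit weights, the MDS density is asymptotic to $(\ln d)/d$ for large $d$ \cite{AW}.

The repair argument also applies to vectors with signed coordinates, such as sentence embeddings, provided the similarities are non-negative.

\begin{proposition}
\label{prop.psd}
Let $(w_{i,j})$ be positive semidefinite, with non-negative entries and unit diagonal. For $0<\eta<\theta\le1$ we have $\gamma(\theta-\eta)\le(2/\eta)\,\tau(\theta)$.
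\end{proposition}

\begin{proof}
Write $w_{i,j}=u_i\cdot u_j$ with unit vectors $u_i$, and let $x$ be an optimal fractional solution. Occupy the vertices independently with probabilities $p_i=\min(1,x_i/\eta)$, and run the repair procedure. Follow the vector
\[
 r=\sum_{i:\,x_i>0}x_i\Bigl(1-\frac{c_i}{p_i}\Bigr)u_i-\eta\sum_{i\in T}u_i .
\]
Since $x_i/p_i\le1$ and the weights are non-negative, each added vertex $j$ has $u_j\cdot r>\eta$, as in (\ref{eq.margin}). Each step thus lowers $\|r\|^2$ by at least $\eta^2$. Initially $\E\|r\|^2=\sum_ix_i^2(1-p_i)/p_i\le\eta\,\tau(\theta)$. Sampling and repair therefore each contribute at most $\tau(\theta)/\eta$ vertices on average.
\end{proof}

For example, let $G$ be an unweighted graph with at least one edge, with adjacency matrix $A_G$ and least eigenvalue $-\lambda$, so that $\lambda\ge1$. Apply Proposition~\ref{prop.psd} to $I+A_G/\lambda$ with $\theta=1/\lambda$, and let $\eta$ increase to $\theta$. Every fractional dominating function of $G$ satisfies (\ref{eq.LP}), and every $(\theta-\eta)$-dominating set dominates $G$. The domination number of $G$ is therefore at most $2\lambda$ times its fractional domination number.

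\section{Outlook}
\label{sec.out}

For $\theta\le1$ we have determined the approximability of the generalized MDS problem on cosine graphs in two regimes, assuming $\mathrm P\ne\mathrm{NP}$. The optimal ratio is of order $\ln N$ at zero tolerance. It equals $2/(\sqrt e\,\eta)$ for $0<\eta<\theta$ with $\eta\le2/(3\sqrt e)$. These are worst-case statements about the size of a summary, and we have not tested the algorithm on real texts.

Two constants remain undetermined. The reduction of Sec.~\ref{sec.doc} works for all $\eta<\min(\theta,1/\sqrt e)$, but our matching upper bound stops at $2/(3\sqrt e)$. For positive semidefinite weights with non-negative entries, Theorem~\ref{th.main}(a) and Proposition~\ref{prop.psd} leave a factor $\sqrt e$ between the lower and upper bounds.

Xu and Zhou \cite{XZ} suggest covering words, on the bipartite word--sentence graph, as an alternative to dominating sentences. The energy (\ref{eq.H}) connects the two models. Its factor graph is that bipartite graph, and by Lemma~\ref{lem.repair} any configuration of low energy can be repaired into a small $(\theta-\eta)$-dominating set. Minimizing this energy by message passing may therefore be worth trying on long documents.

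\end{document}
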